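\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\P{\mathcal{P}}
\def\N{\mathcal{N}}
\def\cl{\mathrm{cl}}
\def\sgn{\mathrm{sgn}}
\def\low{{\sf low}}
\def\high{{\sf high}}

\title{Exact Submodular Function Minimization\\ from Constant-Factor Estimates of Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum capacity ordering of Iwata and Konno (2026) minimizes a symmetric submodular function without any arithmetic on function values. Polynomial algorithms for general submodular functions, in contrast, add up marginal values and rely on their cancellation.

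This paper shows that very rough numerical information suffices in the general case. For every fixed $\kappa\geq 1$, we give a randomized polynomial algorithm that, with high probability, finds an exact minimizer of any real-valued submodular function $f$ from the signs of the differences $f(S)-f(T)$ and their magnitudes up to a factor of $\kappa$. For instance, it is enough to see the sign and the binary exponent of each difference. The running time does not depend on the values of $f$, but the degree of the polynomial depends on $\kappa$. The algorithm also minimizes $\varphi\circ f$ from its value oracle when $\varphi$ is an unknown increasing quasisymmetric function with a fixed constant. It is based on random orderings that are valid for a whole family of numerical scales at once. We also show that estimates of values and marginal values alone, with any fixed relative error, require exponentially many queries.
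\end{abstract}

\section{Introduction}
Throughout, $V$ is a ground set with $n$ elements, and $f:2^V\to\R$ is \emph{submodular}, that is,
\[
f(X)+f(Y)\geq f(X\cup Y)+f(X\cap Y)\qquad(\forall X,Y\subseteq V).
\]
With access to exact values, $f$ can be minimized in polynomial time, by the ellipsoid method~\cite{GLS} or combinatorially~\cite{IFF,Schrijver}. Iwata~\cite{Iwata} showed that additions, subtractions, and comparisons are the only operations needed. Recently, Ene and Nguyen~\cite{EN} gave a strongly polynomial algorithm with $O(n^2\log n)$ evaluations.

If $f$ is symmetric, a nontrivial minimizer can be found by constructing an ordering of $V$ and contracting its last two elements. The algorithms of Queyranne~\cite{Queyranne} and Nagamochi~\cite{Nagamochi} have this form. Iwata and Konno~\cite{IK} placed them at the two ends of a family of $\alpha$-orderings. In the middle lies the minimum capacity ordering, which repeatedly appends the element that gives the smallest value of $f$. This rule depends only on the order of the values. Fox and Woodruff~\cite{FW} used it to minimize symmetric submodular functions with $O(n^3)$ comparisons, answering a question of Cohen-Addad et al.~\cite{CA} on minimum cuts.

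It is natural to ask how much numerical information is needed without symmetry. The algorithms cited above for the general case combine the vectors of marginal values along several orderings. The entries of such a combination must nearly cancel, so small relative errors in the marginal values are fatal. Ordinal versions of submodularity have been studied in~\cite{FM,MZL}, where reduction rules and optimality criteria are obtained, and approximation guarantees for inexact oracles are given in~\cite{EJ}. These results do not provide exact minimization in polynomial time.

Our main result (Theorem~\ref{th:main}) is that comparisons become sufficient once they are supplemented by a very weak test. Given three sets with $f(A)\leq f(B)\leq f(C)$, the test says whether $f(B)$ is closer to $f(A)$ or to $f(C)$. It may answer arbitrarily whenever the two distances are within a factor of $\kappa$. For each fixed $\kappa$, however large, we find an exact minimizer in randomized polynomial time. Hence it suffices to know the differences $f(S)-f(T)$ up to a constant factor (Corollary~\ref{cor:diff}). It also suffices to know the values of $\varphi\circ f$ for an unknown increasing quasisymmetric $\varphi$ with a fixed constant (Corollary~\ref{cor:link}), although $\varphi\circ f$ need not be submodular. We do not settle whether comparisons alone suffice in polynomial time.

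The errors of such an oracle cannot be reduced by repetition, and our algorithm never learns a marginal value accurately. Instead, it writes an approximation of $f$ as a combination of known indicator functions with unknown coefficients. It then draws orderings by sorting a random vector $Y(\xi)$, where $Y$ is a polynomial map and $\xi$ has one coordinate for each unknown coefficient. Differentiating an exponential function of $\xi$ multiplies it by these coefficients. This yields a linear functional of $Y$ that the algorithm can compute. The functional has nonnegative expectation at the current $Y$. If a much better set exists and the orderings rarely reveal a new value of $f$, then it has negative expectation at a fixed polynomial map. Gradient descent shows that these two facts cannot both persist.

Several ingredients are borrowed. Online gradient descent~\cite{Zinkevich} was applied to the Lov\'asz extension by Hazan and Kale~\cite{HK}. The integration by parts is the Laplace version of Stein's identity~\cite{Stein}. Placing independent noise on the nodes of a binary tree comes from private counting~\cite{CSS,DNPR}. Our truncation of a product expansion follows the idea of sparse polynomial approximation~\cite{CDS}. Collecting implications between elements, and extending a function from a ring family, are standard in submodular function minimization~\cite{IFF,Schrijver}.

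We also prove a complementary lower bound (Proposition~\ref{prop:local}). If only values and marginal values are estimated, then any fixed relative error forces exponentially many queries. Thus rough information about arbitrary pairs of sets can succeed where fine information about adjacent sets fails.

Section~\ref{sec:prel} defines the oracle, states the main results, and records some facts on orderings. Section~\ref{sec:pair} reduces exact minimization to approximate minimization by means of excludable pairs. Section~\ref{sec:tree} organizes the known values in a binary tree. Section~\ref{sec:poly} introduces the random orderings and completes the algorithm. Section~\ref{sec:local} proves the lower bound.

\section{Coarse Oracles and Orderings}\label{sec:prel}
We begin with the model.

\begin{definition}[Coarse Oracle]
Let $\kappa\geq1$. A $\kappa$-coarse oracle for $f$ answers two kinds of queries.
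\begin{enumerate}
\item Given $S,T\subseteq V$, it returns the sign of $f(S)-f(T)$.
\item Given $A,B,C\subseteq V$ with $f(A)\leq f(B)\leq f(C)$, it returns \low{} or \high{}, where
\begin{align*}
\low &\ \Longrightarrow\ f(B)-f(A)\leq\kappa\,(f(C)-f(B)),\\
\high &\ \Longrightarrow\ f(C)-f(B)\leq\kappa\,(f(B)-f(A)).
\end{align*}
\end{enumerate}
Subject to these conditions, the answer is an arbitrary fixed function of the query.
\end{definition}

The parameter $\kappa$ is a known constant, and constants in $O(\cdot)$ may depend on it. We count an oracle call, an arithmetic operation on reals, and a draw from the Laplace density $\frac12e^{-|t|}$ as one step each.

\begin{theorem}\label{th:main}
For every fixed $\kappa\geq1$, there is a randomized algorithm that, given a $\kappa$-coarse oracle for a submodular function $f:2^V\to\R$, takes $n^{O(1)}$ steps and returns a minimizer of $f$ with probability at least $1-2^{-n}$.
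\end{theorem}

\begin{corollary}\label{cor:diff}
Fix $\kappa\geq 1$. The same guarantee holds given an oracle for any fixed function $\delta(S,T)$ that has the sign of $f(S)-f(T)$ and satisfies
\[
|f(S)-f(T)|\leq|\delta(S,T)|\leq\kappa\,|f(S)-f(T)|.
\]
\end{corollary}
\begin{proof}
Answering \low{} exactly when $\delta(B,A)\leq\delta(C,B)$ gives a $\kappa$-coarse oracle.
\end{proof}

A strictly increasing function $\varphi$ on an interval $I$ is \emph{$K$-quasisymmetric}~\cite{BA} if
\[
\frac1K\leq\frac{\varphi(x+t)-\varphi(x)}{\varphi(x)-\varphi(x-t)}\leq K
\]
whenever $t>0$ and $x\pm t\in I$. Every increasing bi-Lipschitz function has this property for some $K$, and so does every positive power on $[0,\infty)$.

\begin{corollary}\label{cor:link}
Fix $K\geq1$. The same guarantee holds given a value oracle for $\varphi\circ f$, where $\varphi$ is an unknown $K$-quasisymmetric function on an interval containing the values of $f$.
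\end{corollary}
\begin{proof}
Choose an integer $i$ with $(1+1/K)^i>K$, and put $\kappa=2^i$. For values $a\leq b\leq c$ of $f$, answer \low{} exactly when $\varphi(b)-\varphi(a)\leq\varphi(c)-\varphi(b)$. This is valid if $b=c$. Suppose that $t:=c-b>0$ and $b-a>\kappa t$. Each doubling of $s$ multiplies $\varphi(b)-\varphi(b-s)$ by at least $1+1/K$. Hence
\[
\varphi(b)-\varphi(a)\geq(1+1/K)^i\,(\varphi(b)-\varphi(b-t))>\varphi(c)-\varphi(b),
\]
and the answer is \high. Thus \low{} is returned only when it is valid. The argument for \high{} is symmetric.
\end{proof}

We next describe the extension of set functions that we use. Let $V^0:=V\cup\{0\}$, where $0$ is a new element. For $z\in\R^{V^0}$, the \emph{ordering of $z$} is the ordering $(v_1,\ldots,v_n)$ of $V$ with $z(v_1)\geq\cdots\geq z(v_n)$, ties being broken by a fixed order of $V$. Its \emph{prefixes} are $V_k:=\{v_1,\ldots,v_k\}$ for $k=0,\ldots,n$. Put $v_0:=0$, and read $y(v_{n+1})$ as zero for every vector $y$. For a set function $H$, define a linear form by
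\[
\ell^H_z(y):=\sum_{k\in\{0,\ldots,n\}:\ z(v_k)\geq z(v_{k+1})}H(V_k)\,\bigl(y(v_k)-y(v_{k+1})\bigr),
\]
and put $\widehat H(z):=\ell^H_z(z)$. Only the terms $k=0$ and $k=n$ can be missing from the sum. Both $\ell^H_z$ and $\widehat H$ are linear in $H$. The function $\widehat H$ is a version of the Lov\'asz extension~\cite{Lovasz}, modified so that $H\geq0$ implies $\widehat H\geq0$ on the whole space.

\begin{lemma}\label{lem:chain}
Let $t\mapsto z(t)\in\R^{V^0}$ be a polynomial curve. Then $\widehat H(z(t))$ is continuous and piecewise polynomial with finitely many pieces. For all but finitely many $t$, its derivative is $\ell^H_{z(t)}(z'(t))$.
\end{lemma}
\begin{proof}
For $z\in\R^{V^0}$, let $m$ and $M$ be its minimum and maximum on $V$. Continuity follows from
\[
\widehat H(z)=H(\varnothing)\max\{z(0)-M,0\}+\int_m^MH(\{v\in V\mid z(v)>s\})\,ds+H(V)\max\{m,0\}.
\]
Each coordinate of the curve, and each difference of two coordinates, is either identically zero or has finitely many zeros. Between consecutive zeros of this kind, the form $\ell^H_{z(t)}$ does not change.
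\end{proof}

The next lemma is the greedy inequality of Edmonds~\cite{Edmonds} with an error term.

\begin{lemma}\label{lem:greedy}
Let $X\subseteq V$, and let $x$ be the characteristic vector of $X\cup\{0\}$. Let $F\geq0$ be a set function and $r\in\R$. If $|F(V_k)-(f(V_k)-r)|\leq\gamma$ for all prefixes $V_k$ of the ordering of $z$, then
\[
\ell^F_z(x)\leq f(X)-r+(n+1)\gamma.
\]
\end{lemma}
\begin{proof}
The numbers $\Delta_k:=x(v_k)-x(v_{k+1})$ lie in $[-1,1]$ and sum to one. Since $\Delta_0,\Delta_n\geq0$ and $F\geq0$, we have
\[
\ell^F_z(x)\leq\sum_{k=0}^nF(V_k)\Delta_k\leq\sum_{k=0}^nf(V_k)\Delta_k-r+(n+1)\gamma.
\]
The last sum equals $f(\varnothing)+\sum_{v_k\in X}(f(V_k)-f(V_{k-1}))$. By submodularity, it is at most
\[
f(\varnothing)+\sum_{v_k\in X}\bigl(f(V_k\cap X)-f(V_{k-1}\cap X)\bigr)=f(X).\qedhere
\]
\end{proof}

\section{Excludable Pair}\label{sec:pair}
In this section, we derive Theorem~\ref{th:main} from the following approximate version, which is proved in Section~\ref{sec:poly}.

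\begin{theorem}\label{th:approx}
Fix $\kappa\geq1$. For $0<\varepsilon<1$, put $N:=\lceil((\kappa+1)(n+1)+1)/\varepsilon\rceil$. Given a $\kappa$-coarse oracle for a submodular function $f$, a randomized algorithm takes $N^{O(1)}$ steps and, with probability at least $1-Ne^{-N}$, returns a set $S$ with
\[
f(S)\leq\min f+\varepsilon\,(\max f-\min f).
\]
\end{theorem}

A \emph{ring family} is a family of subsets of $V$ closed under union and intersection. Let $s$ and $t$ be new elements. For a ring family $\D$ and a pair $(u,v)\in(V\cup\{s\})\times(V\cup\{t\})$, put
\[
\D_{uv}:=\{S\in\D\mid u\in S\cup\{s\},\ v\notin S\}.
\]
Both $\D_{uv}$ and $\D\setminus\D_{uv}$ are ring families. We call the pair \emph{active} if $\D_{uv}\neq\varnothing$. Note that $\D_{st}=\D$. Every family below is given by a list of implications between elements, so its extreme members and active pairs can be found by graph search.

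The following notion plays the role that contractible pairs play in~\cite{IK}.

\begin{definition}[Excludable Pair]
An active pair $(u,v)$ is excludable if $\D_{uv}$ contains no minimizer of $f$ on $\D$.
\end{definition}

For nonempty $\D$, let $m$ and $m+R$ be the minimum and maximum of $f$ on $\D$. For an active pair, let $m_{uv}$ be the minimum of $f$ on $\D_{uv}$.

\begin{lemma}\label{lem:pair}
Suppose that $R>0$. For each active pair, let $A_{uv}\in\D_{uv}$ satisfy
\begin{equation}\label{eq:Auv}
f(A_{uv})\leq m_{uv}+\frac{R}{2(n+1)^2}.
\end{equation}
Then any active pair that maximizes $f(A_{uv})$ is excludable.
\end{lemma}
\begin{proof}
Let $X_{uv}\in\D_{uv}$ attain $m_{uv}$. Every $S\in\D$ can be written as
\[
S=\bigcup_{u\in S\cup\{s\}}\ \bigcap_{v\in(V\setminus S)\cup\{t\}}X_{uv},
\]
and all pairs occurring here are active. The function $f-m$ is nonnegative and submodular on $\D$, so it is subadditive under both union and intersection. Hence $R\leq(n+1)^2\max_{u,v}(m_{uv}-m)$. A pair maximizing $f(A_{uv})$ therefore has $f(A_{uv})\geq m+R/(n+1)^2$, and \eqref{eq:Auv} gives $m_{uv}>m$.
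\end{proof}

\begin{lemma}\label{lem:ring}
For any active pair, a set $A_{uv}\in\D_{uv}$ satisfying \eqref{eq:Auv} can be found in $n^{O(1)}$ steps, with failure probability at most $2^{-n}(n+1)^{-4}$.
\end{lemma}
\begin{proof}
Let $Z$ be the largest member of $\D_{uv}$. For $S\subseteq V$, let $\cl(S)$ be the smallest member containing $S\cap Z$, and put $k(S):=|\cl(S)\setminus S|$. The procedure below returns a member of $\D_{uv}$, which is enough if $R=0$. So assume $R>0$ for the analysis, and define
\[
f'(S):=f(\cl(S))+2R\,k(S)\qquad(\forall S\subseteq V).
\]
The function $g(A):=f(A)+2R|A|$ is nondecreasing and submodular on $\D_{uv}$. We also have $\cl(S\cup T)=\cl(S)\cup\cl(T)$ and $\cl(S\cap T)\subseteq\cl(S)\cap\cl(T)$. Thus $f'(S)=g(\cl(S))-2R|S\cap Z|$ is submodular. Moreover, $\min f'=m_{uv}$ and $\max f'-\min f'\leq(2n+1)R$.

We can simulate a $\max\{\kappa,3\}$-coarse oracle for $f'$ without knowing $R$. The values of $f'$ are ordered lexicographically by $(k(S),f(\cl(S)))$. For a sorted triple $(A,B,C)$, put $k_1:=k(B)-k(A)$ and $k_2:=k(C)-k(B)$. If $k_1=k_2=0$, pass the three closures to the oracle for $f$. Otherwise, answer \low{} exactly when $k_1\leq k_2$. The two differences of $f'$ lie within $R$ of $2Rk_1$ and $2Rk_2$, respectively. Since $2k+1\leq3(2k-1)$ for $k\geq1$, this answer is valid with factor $3$.

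Apply Theorem~\ref{th:approx} to $f'$ with $\varepsilon=1/(2(n+1)^2(2n+1))$, and return the closure of its output $S$. Then \eqref{eq:Auv} follows from $f(\cl(S))\leq f'(S)$. Here $N\geq4(n+1)^4$, which gives the failure bound.
\end{proof}

\begin{algorithm}[H]
\caption{${\sf Minimize}(V,f)$}
\begin{algorithmic}[1]
\State $\D\gets2^V$
\While{$\D\neq\varnothing$}
\State Compute and record $A_{uv}$ for every active pair by Lemma~\ref{lem:ring}.
\State Choose an active pair $(u,v)$ maximizing $f(A_{uv})$, and set $\D\gets\D\setminus\D_{uv}$.
\EndWhile
\State \Return a recorded set of minimum value.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A chosen pair never becomes active again. Hence there are at most $(n+1)^2$ iterations and $(n+1)^4$ calls to Lemma~\ref{lem:ring}. All calls succeed with probability at least $1-2^{-n}$. In that case, Lemma~\ref{lem:pair} shows that an iteration with $R>0$ keeps all minimizers of $f$ on $\D$. Since $\D$ eventually becomes empty, some iteration has $R=0$. In the first such iteration, every set recorded is a minimizer of $f$.
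\end{proof}

\section{Level Tree}\label{sec:tree}
We now turn to Theorem~\ref{th:approx}, and assume that $f$ is not constant. The oracle is unaffected by positive scaling, so we may normalize
\[
\max f-\min f=N.
\]
The algorithm maintains a nonempty \emph{pool} $\P$ of sets. Let $r$ be the minimum value of $f$ on $\P$. A set is \emph{new} if its value differs by more than $1$ from every value in the pool. In this section, we use the pool to approximate $f-r$ on all sets that are not new. Put
\[
\rho:=\frac{\kappa}{\kappa+1},\qquad\sigma:=\rho^{1/8},\qquad c:=\frac{1-\sigma^2}{4(\kappa+1)},\qquad D:=\lceil\log_{1/\rho}N\rceil=\Theta(\log N).
\]

Sort the pool and keep one set for each value. Each node $p$ of the \emph{level tree} is an interval of this sorted list, and the root is the whole list. Let $A_p$ and $C_p$ be the first and last members of $p$, and put $d_p:=f(C_p)-f(A_p)$. A node is a leaf if it has a single member or has depth $D$.

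Otherwise, we split $p$ as follows. Label $A_p$ as \low{} and $C_p$ as \high, and label every other member $B$ with the answer to $(A_p,B,C_p)$. Some \low{} member $B$ is immediately followed by a \high{} member $B'$. The left child consists of the members up to $B$, and the right child consists of the rest. Put $\theta_p:=f(B')-f(A_p)$. By the definition of the oracle, each child $p'$ satisfies
\begin{equation}\label{eq:split}
d_{p'}\leq\rho\,d_p,\qquad\text{and}\qquad\frac{d_p}{\kappa+1}\leq\theta_p\leq d_p.
\end{equation}
The algorithm knows the tree, but not the numbers $d_p$ and $\theta_p$.

Let $p_0,p_1,\ldots$ be the leftmost path from the root. For $b$ at most the length of this path, \emph{pruning at $b$} makes $p_b$ a leaf. Every internal node $p$ of the pruned tree is either some $p_i$ with $i<b$, or lies in the right subtree of exactly one such $p_i$. We write $i(p):=i$, and let $j(p)$ be the distance from $p_i$ to $p$. At most $2^j$ nodes have given values $i(p)=i$ and $j(p)=j$.

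We assign each $S\subseteq V$ to a member of the sorted list. If some member has value $f(S)$, take it. If $f(S)$ is below or above all values in the list, take the first or last member, respectively. Otherwise, $f(S)$ lies between two consecutive members $B$ and $B'$; take $B$ if the answer to $(B,S,B')$ is \low, and $B'$ if it is \high. For an internal node $p$, let $h_p(S):=1$ if the member assigned to $S$ belongs to the right child of $p$, and $h_p(S):=0$ otherwise. These set functions can be evaluated with the oracle. Define
\[
F:=\sum_p\theta_ph_p,
\]
where sums over $p$ always run over the internal nodes of the pruned tree. The terms telescope along a path from the root. Thus $F(S)=f(A_q)-r$, where $q$ is the leaf containing the member assigned to $S$. In particular, $0\leq F\leq N$.

A \emph{setting} consists of a pruning index $b$ and numbers $0<a_p\leq N$ and $0\leq u_p\leq1/c$ for the internal nodes. We think of $a_pu_p$ as a rough guess of $\theta_p$.

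\begin{definition}[Good Setting]
Put $\zeta_p:=\theta_p/a_p-u_p$ and $q_p:=2\zeta_p\,\sigma^{-j(p)-1}$. A setting is good if it has the following properties.
\begin{enumerate}
\item[\rm(G1)] $|F(S)-(f(S)-r)|\leq\kappa+1$ for every set $S$ that is not new.
\item[\rm(G2)] $\sum_pa_p(u_p+s_p)h_p\geq0$ for every choice of $s_p\in[-1,1]$.
\item[\rm(G3)] $0\leq q_p\leq1/2$ for all $p$, and $\sum_pq_p^2\leq 4D/(c^2\sigma^2(1-\sigma^2))$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:setting}
From the level tree, one can list $N^{O(1)}$ settings, at least one of which is good.
\end{lemma}
\begin{proof}
We describe a good setting and then count the possibilities. Let $b$ be the first index such that $p_b$ is a leaf or $d_{p_b}\leq1$. For $i<b$, let $e_i$ be the integer with $2^{e_i-1}<d_{p_i}\leq2^{e_i}$. For a node $p$ with $i(p)=i$ and $j(p)=j$, put
\[
a_p:=c\,2^{e_i}\sigma^{2j},
\]
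and let $u_p$ be $\theta_p/a_p$ rounded down to a multiple of $\sigma^{j+1}/4$. By \eqref{eq:split}, we have $d_p\leq\sigma^{8j}2^{e_i}$, and hence
\begin{equation}\label{eq:ratio}
\theta_p/a_p\leq\sigma^{6j}/c.
\end{equation}

The sequence $(e_i)$ is nonincreasing, has length at most $D$, and takes values in $\{1,\ldots,\lceil\log_2N\rceil\}$. There are $2^{O(D)}$ such sequences. By \eqref{eq:ratio}, each $u_p$ has $O(1)$ possible values, and $u_p=0$ once $j(p)$ exceeds a constant. Only $O(D)$ nodes have $j(p)$ below this constant. So $2^{O(D)}=N^{O(1)}$ settings cover all possibilities.

Every leaf $q$ of the pruned tree has $d_q\leq1$, because $\rho^DN\leq1$. If $S$ is not new, then the member assigned to $S$ has value within $\kappa$ of $f(S)$. This proves (G1).

For (G2), fix $S$. If all $h_p(S)$ vanish, there is nothing to prove. Otherwise, the nodes with $h_p(S)=1$ share one value $i(p)=i$, include $p_i$, and have distinct values $j(p)$. By \eqref{eq:split},
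\[
\sum_pa_ph_p(S)\leq\frac{c\,2^{e_i}}{1-\sigma^2}=\frac{2^{e_i}}{4(\kappa+1)}\leq\frac{\theta_{p_i}}2\leq\frac{F(S)}2.
\]
Since $0\leq\zeta_p\leq1/4$, we obtain
\[
\sum_pa_p(u_p+s_p)h_p(S)=F(S)-\sum_pa_p(\zeta_p-s_p)h_p(S)\geq0.
\]

The rounding gives $0\leq q_p\leq1/2$. The nodes with given $i$ and $j$ are disjoint subintervals of $p_i$, so their values $\theta_p$ sum to at most $2^{e_i}$. Their ratios $\theta_p/a_p$ therefore sum to at most $\sigma^{-2j}/c$. By \eqref{eq:ratio}, the squares of these ratios sum to at most $\sigma^{4j}/c^2$. As $\zeta_p\leq\theta_p/a_p$, these nodes contribute at most $4\sigma^{2j-2}/c^2$ to $\sum_pq_p^2$. Summing over $j\geq0$ and $i<b\leq D$ proves (G3).
\end{proof}

\section{A Polynomial Family of Orderings}\label{sec:poly}
Fix a pool and a setting. Let $\xi=(\xi_p)$ be a vector of independent Laplace variables, one for each internal node. We write $\partial_p$ for $\partial/\partial\xi_p$, and $\|\cdot\|_2$ for the $L^2$ norm with respect to $\xi$.

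Let $Y$ be a polynomial map from the space of $\xi$ to $\R^{V^0}$. It defines a random ordering, namely the ordering of $Y(\xi)$. For another polynomial map $Y'$, put
\begin{equation}\label{eq:loss}
L_{Y,\xi}(Y'):=\sum_pa_p\,\ell^{h_p}_{Y(\xi)}\bigl(u_pY'(\xi)+\partial_pY'(\xi)\bigr).
\end{equation}
This is linear in $Y'$. It involves only known numbers and the values of the functions $h_p$ on the $n+1$ prefixes of one ordering. The following inequality is the key to the algorithm.

\begin{lemma}\label{lem:stein}
If the setting is good, then $\E[L_{Y,\xi}(Y)]\geq0$ for every polynomial map $Y$.
\end{lemma}
\begin{proof}
Let $\psi$ be a continuous piecewise polynomial function of one variable with finitely many pieces. Integration by parts against the Laplace density gives $\E[\psi'(\xi_p)]=\E[\sgn(\xi_p)\psi(\xi_p)]$. We apply this to $\widehat{h_p}(Y(\xi))$ with all coordinates other than $\xi_p$ fixed. By Lemma~\ref{lem:chain},
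\[
\E\bigl[\ell^{h_p}_{Y(\xi)}(\partial_pY(\xi))\bigr]=\E\bigl[\sgn(\xi_p)\,\widehat{h_p}(Y(\xi))\bigr].
\]
All quantities here are bounded by polynomials, so they are integrable. It follows that
\[
\E[L_{Y,\xi}(Y)]=\E\bigl[\widehat{H_\xi}(Y(\xi))\bigr],\qquad\text{where }H_\xi:=\sum_pa_p(u_p+\sgn(\xi_p))h_p.
\]
By (G2), we have $H_\xi\geq0$, and hence $\widehat{H_\xi}\geq0$.
\end{proof}

The unknown function $F$ enters through
\[
w(\xi):=\prod_p(1-\zeta_p^2)\,e^{\zeta_p\xi_p}.
\]
In a good setting, $w$ is positive and has mean one. It also satisfies
\begin{equation}\label{eq:eigen}
a_p(u_pw+\partial_pw)=\theta_pw\qquad\text{for all }p.
\end{equation}
We next approximate $w$ within a small space of polynomials that the algorithm knows.

Put $P_0(t):=1$. For $k\geq1$, put $P_k(t):=t^k/k!-1$ if $k$ is even, and $P_k(t):=t^k/k!$ if $k$ is odd. A Laplace variable has $k$th moment $k!$ for even $k$, and zero for odd $k$. Hence $P_k$ has mean zero for $k\geq1$, and both $P_k$ and $P_k'$ have $L^2$ norm at most $2^k$. For a vector $\nu=(\nu_p)$ of nonnegative integers, put
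\[
P_\nu(\xi):=\prod_pP_{\nu_p}(\xi_p),\qquad|\nu|:=\sum_p(j(p)+1)\nu_p.
\]
For a positive integer $W$, let $\N_W:=\{\nu\mid|\nu|\leq W\}$.

\begin{lemma}\label{lem:approx}
For every setting, $|\N_W|\leq4^We^D$. If the setting is good, then $\|w\|_2\leq N^{O(1)}$. Moreover, there are coefficients $c_\nu\in[0,1]$ such that $\tilde w:=\sum_{\nu\in\N_W}c_\nu P_\nu$ satisfies
\[
\|w-\tilde w\|_2\leq\sigma^WN^{O(1)},\qquad\|\partial_pw-\partial_p\tilde w\|_2\leq\sigma^WN^{O(1)}\quad\text{for all }p.
\]
\end{lemma}
\begin{proof}
At most $D2^j$ nodes have $j(p)=j$, so $\sum_p4^{-j(p)-1}\leq D/2$. Hence
\[
|\N_W|\leq4^W\sum_\nu4^{-|\nu|}=4^W\prod_p\bigl(1-4^{-j(p)-1}\bigr)^{-1}\leq4^We^D.
\]

For $0\leq\zeta\leq1/4$, we have
\[
(1-\zeta^2)e^{\zeta t}=1+(1-\zeta^2)\sum_{k\geq1}\zeta^kP_k(t).
\]
This series and its termwise derivative converge absolutely in $L^2$. Multiplying over $p$ gives $w=\sum_\nu c_\nu P_\nu$ with $0\leq c_\nu\leq\prod_p\zeta_p^{\nu_p}$. Therefore
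\[
c_\nu\|P_\nu\|_2\leq\prod_p(2\zeta_p)^{\nu_p}=\sigma^{|\nu|}\prod_pq_p^{\nu_p},
\]
and the same bound holds for $c_\nu\|\partial_pP_\nu\|_2$.

Group the terms of $w-\tilde w$ by the support $U$ of $\nu$. Since $q_p\leq1/2$, the group with support $U$ has norm at most
\[
\sigma^W\prod_{p\in U}\frac{q_p}{1-q_p}\leq\sigma^W\prod_{p\in U}2q_p.
\]
Different groups are orthogonal, because the $\xi_p$ are independent and $P_k$ has mean zero for $k\geq1$. By (G3),
\[
\|w-\tilde w\|_2^2\leq\sigma^{2W}\prod_p(1+4q_p^2)\leq\sigma^{2W}e^{O(D)}.
\]
Applying $\partial_p$ removes the groups with $p\notin U$. Any two remaining supports differ in a node other than $p$, so their groups remain orthogonal. This gives the bound for the derivative. The same computation with all terms included gives $\|w\|_2^2\leq e^{O(D)}$.
\end{proof}

There are at most $2^D$ internal nodes. By Lemma~\ref{lem:approx}, we can fix $W=O(D)$, depending only on $N$ and $\kappa$, such that in every good setting
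\begin{equation}\label{eq:error}
(n+1)\sum_pa_p\bigl(u_p\|w-\tilde w\|_2+\|\partial_pw-\partial_p\tilde w\|_2\bigr)\leq\frac14.
\end{equation}
Write $\N:=\N_W$. We identify the polynomial map $Y=\sum_{\nu\in\N}y_\nu P_\nu$ with its coefficient vector, and restrict it to the cube
\[
Q:=\{(y_\nu)_{\nu\in\N}\mid y_\nu\in[0,1]^{V^0}\}.
\]
This cube has dimension $B:=(n+1)|\N|=N^{O(1)}$.

Let $\nabla L_{Y,\xi}\in\R^B$ be the coefficient vector of the linear functional \eqref{eq:loss}. The coefficients of each form $\ell^{h_p}_z$ lie in $[-1,1]$. For $\nu\in\N$, the norms of $P_\nu$ and $\partial_pP_\nu$ are at most $2^W$. Thus each coordinate of $\nabla L_{Y,\xi}$ has $L^2$ norm at most $2^DN(1/c+1)2^W$. Consequently, there is an explicit integer $\Gamma=N^{O(1)}$ with
\[
\E\|\nabla L_{Y,\xi}\|^2\leq\Gamma\qquad\text{for all }Y.
\]
Put $\eta:=1/(4\Gamma)$ and $T:=16B\Gamma$.

\begin{algorithm}[H]
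\caption{${\sf Explore}$ (for a given pool and setting)}
\begin{algorithmic}[1]
\State $Y_1\gets0$
\For{$i=1,\ldots,T$}
\State Draw $\xi^i$, and record the prefixes of the ordering of $Y_i(\xi^i)$.
\State Let $Y_{i+1}$ be the Euclidean projection of $Y_i-\eta\nabla L_{Y_i,\xi^i}$ onto $Q$.
\EndFor
\State \Return the recorded sets.
\end{algorithmic}
\end{algorithm}

In any setting, {\sf Explore} returns $N^{O(1)}$ sets, regardless of the size of the pool. Its number of steps is polynomial in $N$ and $|\P|$.

\begin{lemma}\label{lem:explore}
Suppose that $r>\min f+\varepsilon N$ and the setting is good. Then {\sf Explore} returns a new set with probability at least $\pi$, for an explicit $\pi=N^{-O(1)}$.
\end{lemma}
\begin{proof}
Let $X$ be a minimizer of $f$, and let $x$ be the characteristic vector of $X\cup\{0\}$. Put $Y^*:=\tilde w\,x$. Its coefficients are $c_\nu x$, so $Y^*\in Q$. Write $L_i:=L_{Y_i,\xi^i}$.

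Projection onto $Q$ does not increase the distance to $Y^*$. Hence
\[
\|Y_{i+1}-Y^*\|^2\leq\|Y_i-Y^*\|^2-2\eta\bigl(L_i(Y_i)-L_i(Y^*)\bigr)+\eta^2\|\nabla L_i\|^2.
\]
Summing over $i$ and taking expectations, we obtain
\[
\frac1T\sum_{i=1}^T\E[L_i(Y_i)-L_i(Y^*)]\leq\frac{B}{2\eta T}+\frac{\eta\Gamma}2=\frac14.
\]
Since $\xi^i$ is independent of $Y_i$, Lemma~\ref{lem:stein} gives $\E[L_i(Y_i)]\geq0$. Therefore some index $i$ has $\E[L_i(Y^*)]\geq-1/4$. Fix this index, and put $z:=Y_i(\xi^i)$.

With all functions of $\xi$ evaluated at $\xi^i$, we have
\[
L_i(Y^*)=\sum_pa_p(u_p\tilde w+\partial_p\tilde w)\,\ell^{h_p}_z(x).
\]
By \eqref{eq:eigen}, replacing $\tilde w$ with $w$ turns the right-hand side into $w\,\ell^F_z(x)$. Since $|\ell^{h_p}_z(x)|\leq n+1$, it follows from \eqref{eq:error} that this replacement changes the expectation by at most $1/4$. Thus
\begin{equation}\label{eq:lower}
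\E[w\,\ell^F_z(x)]\geq-\frac12.
\end{equation}

Let $\mathcal E$ be the event that some prefix of the ordering of $z$ is new. Outside $\mathcal E$, Lemma~\ref{lem:greedy} and (G1) give
\[
\ell^F_z(x)\leq-\varepsilon N+(n+1)(\kappa+1)\leq-1,
\]
by the choice of $N$. In all cases, $\ell^F_z(x)\leq M:=(n+1)N$. As $w>0$ and $\E[w]=1$, inequality \eqref{eq:lower} yields
\[
-\frac12\leq-1+(M+1)\,\E[w\,\mathbf 1_{\mathcal E}]\leq-1+(M+1)\,\|w\|_2\sqrt{\Pr[\mathcal E]}.
\]
Hence $\Pr[\mathcal E]\geq(2(M+1)\|w\|_2)^{-2}$, and the claim follows from Lemma~\ref{lem:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Start with $\P=\{\varnothing\}$ and perform $N$ phases. In each phase, build the level tree of the current pool and list the settings of Lemma~\ref{lem:setting}. Run {\sf Explore} independently $\lceil N/\pi\rceil$ times for each setting. At the end of the phase, add all returned sets to the pool. After the last phase, return a member of the pool of minimum value.

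Each phase adds $N^{O(1)}$ sets, so the total number of steps is $N^{O(1)}$. The algorithm does not need to recognize good settings or new sets.

By Lemma~\ref{lem:explore}, a phase that starts with $r>\min f+\varepsilon N$ fails to add a new set with probability at most $e^{-N}$. With probability at least $1-Ne^{-N}$, no such failure occurs. On the other hand, it is impossible for all $N$ phases to add a new set. Together with $\varnothing$, these sets would give $N+1$ values, pairwise more than $1$ apart, in an interval of length $N$. So if no failure occurs, some phase starts with $r\leq\min f+\varepsilon N$, and the output is at least as good.
\end{proof}

\section{Limits of Local Estimates}\label{sec:local}
Our algorithm compares sets that need not be adjacent or nested. We now show that estimates of values and marginal values cannot replace such comparisons, even when they are much more accurate.

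An \emph{$\varepsilon$-local oracle} answers a query for $f(S)$, or for $f(S\cup\{v\})-f(S)$, with a number $a$ that differs from the true quantity by at most $\varepsilon|a|$. The following construction uses the hidden-partition technique of Svitkina and Fleischer~\cite{SF}; a related lower bound appears in~\cite{EJ}.

\begin{proposition}\label{prop:local}
Let $n$ be even and $0<\varepsilon\leq1/2$. For every randomized algorithm making at most $q$ queries, there are a positive submodular function $f$ and an $\varepsilon$-local oracle for $f$ on which the algorithm returns a minimizer with probability at most $(4q+2)\,e^{-\varepsilon^2n/32}$.
\end{proposition}
\begin{proof}
Let $X$ be a uniformly random subset of $V$ of size $n/2$. Put $\beta:=\varepsilon n/4$ and $\delta(S):=|S\cap X|-|S\setminus X|$. Define
\[
m_1(S):=|S|,\qquad m_2(S):=n/2+\beta-\delta(S),\qquad m_3(S):=n-|S|,
\]
and
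\[
f(S):=2\beta+\min\{m_1(S),m_2(S),m_3(S)\}-\varepsilon\,\delta(S).
\]
Each $m_i$ is modular up to a constant, and the weight of every element is nonincreasing in $i$. Suppose that the minimum is attained by $m_i$ at $A$ and by $m_j$ at $B$, where $i\leq j$ without loss of generality. Then
\[
m_i(A\cap B)+m_j(A\cup B)\leq m_i(A)+m_j(B).
\]
Hence $f$ is submodular. Since $\delta(S)\leq\min\{|S|,n-|S|\}\leq n/2$, we have $f\geq\beta$, with equality at $X$.

Call $S$ \emph{balanced} if $|\delta(S)|\leq\beta$, and put $f_0(S):=2\beta+\min\{|S|,n-|S|\}$. A balanced set satisfies $f(S)=f_0(S)-\varepsilon\delta(S)>\beta$, so it is not a minimizer. It also satisfies $|f(S)-f_0(S)|\leq\varepsilon f_0(S)$. If $S$ and $S\cup\{v\}$ are both balanced, the marginal value of $f_0$ is $\pm1$ and that of $f$ differs from it by $\varepsilon$. The oracle may therefore answer according to $f_0$ on every query involving only balanced sets. It answers all other queries exactly.

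Fix the random choices of the algorithm, and run it on $f_0$. Its queries and output involve at most $2q+1$ sets, which do not depend on $X$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, each of them is unbalanced with probability at most $2e^{-\beta^2/(2n)}=2e^{-\varepsilon^2n/32}$. If all are balanced, the run on $f$ is identical and does not return a minimizer. Averaging over the random choices, we find a set $X$ for which the stated bound holds.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BA} A. Beurling and L. Ahlfors. The boundary correspondence under quasiconformal mappings. \emph{Acta Math.}, 96, 1956.
\bibitem{CSS} T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14, 2011.
\bibitem{CDS} A. Cohen, R. DeVore, and C. Schwab. Convergence rates of best $N$-term Galerkin approximations for a class of elliptic sPDEs. \emph{Found. Comput. Math.}, 10, 2010.
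\bibitem{CA} V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem{Edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.
\bibitem{EJ} M. El Halabi and S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. In \emph{ICML}, 2020.
\bibitem{EN} A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.
\bibitem{FW} J. Fox and D. P. Woodruff. Symmetric submodular minimization from comparisons. arXiv:2610.10518, 2026.
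\bibitem{FM} S. Fujishige and R. Mizutani. A note on ordinal submodularity. arXiv:2602.16203, 2026.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica}, 1, 1981.
\bibitem{HK} E. Hazan and S. Kale. Online submodular minimization. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{Iwata} S. Iwata. A fully combinatorial algorithm for submodular function minimization. \emph{J. Combin. Theory Ser. B}, 84, 2002.
\bibitem{IFF} S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. \emph{J. ACM}, 48, 2001.
\bibitem{IK} S. Iwata and H. Konno. A unified approach to minimizing symmetric submodular functions. arXiv:2605.01473, 2026.
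\bibitem{Lovasz} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 1983.
\bibitem{MZL} J. Mei, K. Zhao, and B.-L. Lu. On unconstrained quasi-submodular function optimization. arXiv:1408.4389, 2014.
\bibitem{Nagamochi} H. Nagamochi. Minimum degree orderings. \emph{Algorithmica}, 56, 2010.
\bibitem{Queyranne} M. Queyranne. Minimizing symmetric submodular functions. \emph{Math. Program.}, 82, 1998.
\bibitem{Schrijver} A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{J. Combin. Theory Ser. B}, 80, 2000.
\bibitem{Stein} C. M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.
\bibitem{SF} Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{Zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
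\end{thebibliography}

\end{document}
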